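# Logconcave Envelopes and Convexity of Stochastic Multidimensional Knapsack Problems with Unequal Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the 0-1 multidimensional knapsack problem with random item sizes and a joint probabilistic constraint. Yoda and Prékopa found convex formulations for gamma, normal, Poisson and binomial sizes when the sizes in each dimension belong to a single one-parameter convolution family. We remove this restriction by using different continuous extensions of the probability. For independent normal sizes, and gamma sizes with arbitrary scales and shapes at least one, we determine the smallest logconcave extension of the joint probability as a function of the selection and the capacities. It gives an exact convex formulation at every probability level. Under a lower-tail moment condition, the formula holds whenever the sizes are independent and their distribution functions are totally positive of order three, and no further distribution can be added to this class. We also give logconcave extensions, not claimed to be smallest, for nonnegative sizes with logconcave distribution functions, including a class of dependent sizes, and for independent Poisson and binomial sizes with unequal parameters.

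**Keywords:** stochastic programming; probabilistic constraints; multidimensional knapsack problem; convex hull; total positivity

## 1 Introduction.

The multidimensional knapsack problem asks for a most valuable set of items that respects several capacities at once. It is a standard model for project selection, capital budgeting and loading (see Kellerer et al. [12]). When the item sizes are uncertain, one may require that all capacities be respected simultaneously with probability at least $q$. To apply convex mixed-integer programming, one then looks for a logconcave function on the unit cube that agrees with this probability at the 0-1 points.

For one row of normal sizes and $q\ge1/2$, convexity goes back to Kataoka [11] and van de Panne & Popp [21]. Atamtürk & Narayanan [1] used submodularity to describe the corresponding convex hull at a fixed level. Baumann et al. [3] and Kılınç-Karzan et al. [13] treated several submodular functions of common binary variables. For joint constraints with a random matrix, the classical convexity theorems require a special covariance structure (Prékopa [17]) or a sufficiently high level (Henrion & Strugarek [9]). See Zhang & Lisser [23] for recent work in the latter direction.

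Extending work of Fortz & Poss [7], Yoda & Prékopa [22] obtained convex formulations at every level for four types of rows:

- gamma sizes with a common scale;
- normal sizes with a common variance-to-mean ratio and a bound on the total mean;
- Poisson sizes;
- binomial sizes with a common success probability.

In each case the law of a row sum depends on just one linear function of the selection. Results on wear processes supply further families of this kind (Esary et al. [6], Sangüesa et al. [20]), but they do not apply to items from different families.

We drop the one-parameter assumption. Our results hold at every level $q\in(0,1)$. They assume a lower-tail condition, (2.2) below, which all nonnegative and all normal variables satisfy.

1. For independent sizes whose distribution functions are totally positive of order three ($PF_3$), we find the smallest extension of the joint probability that is logconcave in the selection and the capacities together (Theorem 3.1). The formula cannot be extended to a larger class of distributions (Theorem 3.2). The class contains all normal laws, and it contains a gamma law exactly when its shape is at least one (Theorem 3.3).
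2. We give a logconcave extension for sizes that are nonnegative linear combinations of independent factors with logconcave distribution functions (Theorem 3.4). This covers every gamma shape and allows dependence between items and between dimensions.
3. We give a logconcave extension for independent Poisson and nondegenerate binomial sizes with arbitrary parameters (Theorem 3.5).

The first result is the main one. Its proof rests on an inequality for suprema of convolutions (Lemma 3.3), analogous to the submodularity of the entropy of sums (see Madiman [15]). The second combines Prékopa's theorem [16] with the perspective construction of mixed-integer programming (see Frangioni & Gentile [8]). The third is an application of a theorem of Brändén & Huh [5].

Section 2 formulates the problem and introduces the main formula. Section 3 proves the convexity results. Section 4 gives examples and bounds the integrality gap.

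## 2 Formulations of the problem.

### 2.1 The problem and its logconcave extensions.

Item $j\in\{1,\dots,n\}$ has value $v_j\ge0$ and random size $\xi_{ij}$ in dimension $i\in\{1,\dots,m\}$. We identify a set $S$ of items with its 0-1 vector and write
$$\xi_i(S):=\sum_{j\in S}\xi_{ij},\qquad F_{i,S}(w):=\mathbb P(\xi_i(S)\le w),$$
$$P(S,W):=\mathbb P\big(\xi_i(S)\le W_i\ \text{ for } i=1,\dots,m\big),\qquad W\in\mathbb R^m.$$
For given positive capacities $W$ and a level $q\in(0,1)$, the problem is
$$\text{maximize } \sum_jv_jx_j\quad\text{subject to}\quad P(x,W)\ge q,\quad x\in\{0,1\}^n.\tag{2.1}$$
Throughout, every size $X$ is assumed to satisfy
$$\mathbb E\,e^{-\theta X}<\infty\quad\text{for all }\theta>0.\tag{2.2}$$
Sums of independent variables inherit this condition.

An *extension* of $P$ is a function defined for $x\in[0,1]^n$ that equals $P$ when $x\in\{0,1\}^n$. If an extension $\Psi$ is logconcave in $x$, then the relaxed feasible set $\{x:\Psi\ge q\}$ is convex, and its 0-1 points are exactly the feasible solutions of (2.1). We call this an *exact convex formulation*.

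Some concave extension always exists: add $n\sum_jx_j(1-x_j)$ to the multilinear interpolation. Its relaxed set, however, contains almost the whole cube. It is therefore natural to ask for the smallest extension.

### 2.2 The sorting formula.

Given $x\in[0,1]^n$, order the items so that $x_{j_1}\ge\dots\ge x_{j_n}$. With $x_{j_0}:=1$ and $x_{j_{n+1}}:=0$, put
$$S_k:=\{j_1,\dots,j_k\},\qquad \alpha_k:=x_{j_k}-x_{j_{k+1}},\qquad k=0,\dots,n.$$
Then $x=\sum_k\alpha_kS_k$ is a convex combination.

A set function $f$ is *supermodular* if $f(S\cup T)+f(S\cap T)\ge f(S)+f(T)$ for all $S,T$. We use the following facts for $f(\emptyset)=0$ (Lovász [14]). The function $x\mapsto\sum_k\alpha_kf(S_k)$ is concave if and only if $f$ is supermodular. In that case it equals the minimum of $\sum_{k\ge1}(f(S_k)-f(S_{k-1}))x_{j_k}$ over all orderings of the items.

For $\theta>0$ define
$$\Lambda_\theta(X):=\sup_{w\in\mathbb R}\,[\ln\mathbb P(X\le w)-\theta w].$$
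This is finite, because Markov's inequality gives
$$\Lambda_\theta(X)\le\ln\mathbb E\,e^{-\theta X}.\tag{2.3}$$
Write $\Lambda_{i,\theta}(S):=\Lambda_\theta(\xi_i(S))$, so that $\Lambda_{i,\theta}(\emptyset)=0$. Our candidate for the logarithm of the smallest logconcave extension is
$$L(x,W):=\sum_{i=1}^mL_i(x,W_i),\qquad L_i(x,w):=\inf_{\theta>0}\Big[\theta w+\sum_{k=0}^n\alpha_k\Lambda_{i,\theta}(S_k)\Big].\tag{2.4}$$
At a given $x$ it involves only $n+1$ of the $2^n$ distribution functions of each row.

**Lemma 2.1.** *Suppose that the $\xi_{ij}$ are independent and that every $F_{i,S}$ is logconcave.*

1. *With sums taken over those $k$ for which $\alpha_k>0$,*
$$L_i(x,w)=\max\Big\{\sum_k\alpha_k\ln F_{i,S_k}(w_k)\ \Big|\ \sum_k\alpha_kw_k=w\Big\}.\tag{2.5}$$
*In particular, $L_i\le0$ and $e^L$ is an extension of $P$.*
2. *$L_i$ is concave on $[0,1]^n\times\mathbb R$ if and only if $\Lambda_{i,\theta}$ is supermodular for every $\theta>0$.*

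*Proof.* 1. The functions $\phi_k=-\ln F_{i,S_k}$ are closed, proper and convex. Their conjugates have the common domain $(-\infty,0]$, and $\phi_k^*(-\theta)=\Lambda_{i,\theta}(S_k)$ for $\theta>0$. Hence $-L_i(x,\cdot)$ is the conjugate of $\sum_k\alpha_k\phi_k^*$. By convexity, omitting the endpoint $\theta=0$ does not change the infimum in (2.4).

If the domains of proper convex functions have a common relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained [19, Theorem 16.4]. Together with $\phi_k^{**}=\phi_k$, this gives (2.5).

2. If all $\Lambda_{i,\theta}$ are supermodular, then $L_i$ is an infimum of concave functions. Conversely, (2.5) implies
$$\sup_w\,[L_i(x,w)-\theta w]=\sum_k\alpha_k\Lambda_{i,\theta}(S_k).$$
If $L_i$ is concave, the left side is concave in $x$, so $\Lambda_{i,\theta}$ is supermodular. □

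## 3 Convexity of the problem for various distributions.

### 3.1 Convex hull result for totally positive distribution functions.

A distribution function $F$ is called $PF_3$ if
$$\det[F(a_r-b_s)]_{r,s=1}^3\ge0\quad\text{whenever } a_1<a_2<a_3,\ \ b_1<b_2<b_3.\tag{3.1}$$
The condition concerns the distribution function, not the density. Letting $b_1\to-\infty$ and then $a_1\to-\infty$ shows that the minors of order two are also nonnegative, so $F$ is logconcave.

The distribution function of a constant is $PF_3$. Condition (3.1) passes to weak limits, first at continuity points and then everywhere by right continuity.

We use two standard facts about determinants. First, a function $\psi$ on an interval is convex if and only if the determinant with rows $(1,u_r,\psi(u_r))$ is nonnegative for all $u_1<u_2<u_3$. Second, the composition formula (Karlin [10]) says that if $H(a,b)=\int K(a,z)M(z,b)\,dz$ converges absolutely, then
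$$\det[H(a_r,b_s)]=\int_{z_1<z_2<z_3}\det[K(a_r,z_s)]\,\det[M(z_r,b_s)]\,dz.\tag{3.2}$$

Let $\varphi_t$ be the density of $\mathcal N(0,t)$, and put $F_t:=F*\varphi_t$. Then $F_t$ is smooth, and $F_t,F_t'>0$. The kernel $\varphi_t(a-b)$ is totally positive [10]. By (3.2), $F_t$ is therefore $PF_3$ whenever $F$ is.

The proof of the main theorem needs three lemmas.

**Lemma 3.1.** *If $F$ is a logconcave distribution function and $t>0$, then $(\ln F_t)''<0$ everywhere.*

*Proof.* Fix $w$, let $\theta=F_t'(w)/F_t(w)$, and consider the nonzero signed measure
$$\nu(dy):=dF(y)-\theta F(y)\,dy=e^{\theta y}\,d\big(e^{-\theta y}F(y)\big).$$
The function $\varphi_t*\nu=F_t'-\theta F_t$ vanishes at $w$, so $\nu$ takes both signs. Since $e^{-\theta y}F(y)$ is logconcave, there is a $y_0$ such that $\nu\ge0$ on $(-\infty,y_0]$, while $\nu$ is nonpositive and nonzero on $(y_0,\infty)$. Thus
$$F_t(w)(\ln F_t)''(w)=\int\frac{y-w}{t}\varphi_t(w-y)\,\nu(dy)=\int\frac{y-y_0}{t}\varphi_t(w-y)\,\nu(dy)<0.\qquad\square$$

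The next lemma does not follow from (3.2) alone, because the density of a $PF_3$ distribution function need not be totally positive of order three.

**Lemma 3.2.** *If two independent random variables have $PF_3$ distribution functions, then so does their sum.*

*Proof.* Let the distribution functions be $F$ and $G$. We may replace them by $F_t$ and $G_t$ and let $t\to0$ at the end. Write $g=G'$, fix $b_1<b_2<b_3$, and put
$$G_s(z)=G(z-b_s),\qquad g_s=G_s',\qquad \mathbf G=(G_1,G_2,G_3).$$

First we show that
$$D_G(z_1,z_2,z_3):=\det\big(\mathbf G(z_1),\mathbf G'(z_2),\mathbf G'(z_3)\big)\ge0\quad\text{for } z_1\le z_2\le z_3.\tag{3.3}$$
Set $U=G_2/G_1$, $V=G_3/G_1$, $u=g_2/g_1$ and $v=g_3/g_1$. Then
$$U'=\frac{g_1}{G_1}(u-U),\qquad V'=\frac{g_1}{G_1}(v-V).$$
Lemma 3.1 gives $u>U$, so $U'>0$. By (3.1), $V$ is a convex function of $U$. Hence
$$\sigma:=\frac{V'}{U'}=\frac{v-V}{u-U}$$
is nondecreasing. Differentiating $v-V=\sigma(u-U)$ gives
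$$v'-\sigma u'=\sigma'(u-U)\ge0.$$
Now apply (3.1) with shifts $b_0<b_1<b_2$ and let $b_0\to-\infty$. This shows that $G_2$ is a convex function of $G_1$, so $u'\ge0$.

For $z\ge z_1$ define
$$d(z):=u(z)-U(z_1)>0,\qquad \rho(z):=\frac{v(z)-V(z_1)}{d(z)}.$$
Since
$$v(z)-V(z_1)=\sigma(z)\big(u(z)-U(z)\big)+\int_{z_1}^z\sigma U'\le\sigma(z)d(z),$$
we have $\rho\le\sigma$. Consequently
$$\rho'=\frac{v'-\rho u'}{d}\ge\frac{(\sigma-\rho)u'}{d}\ge0.$$
This proves (3.3), because
$$D_G=G_1(z_1)\,g_1(z_2)\,g_1(z_3)\,d(z_2)\,d(z_3)\,\big(\rho(z_3)-\rho(z_2)\big).$$

Next we consider the distribution function $H$ of the sum, for which $H(a-b)=\int F(a-z)g(z-b)\,dz$. Fix $a_1<a_2<a_3$ and let $A(z)=\det[F(a_r-z_s)]$. By (3.2) and integration by parts in $z_1$,
$$\det[H(a_r-b_s)]=\int_{z_1<z_2<z_3}A\,\frac{\partial D_G}{\partial z_1}\,dz=\int_{z_1<z_2<z_3}\Big(-\frac{\partial A}{\partial z_1}\Big)D_G\,dz.\tag{3.4}$$
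There are no boundary terms, since $A$ is bounded, $A=0$ at $z_1=z_2$, and $D_G\to0$ as $z_1\to-\infty$.

Define $\mathbf F$ and $D_F$ as above, using the shifts $-a_3<-a_2<-a_1$. Then $A=\det(\mathbf F(-z_3),\mathbf F(-z_2),\mathbf F(-z_1))$. Applying (3.3) to $F$, we get
$$-\frac{\partial A}{\partial z_1}=\int_{-z_3}^{-z_2}D_F(-z_3,y,-z_1)\,dy\ge0.$$
So the last integrand in (3.4) is nonnegative. □

**Lemma 3.3.** *Let $X,Y,Z$ be independent and satisfy (2.2), and suppose that $X$ has a $PF_3$ distribution function $F$. Then for every $\theta>0$,*
$$\Lambda_\theta(X+Y+Z)+\Lambda_\theta(X)\ge\Lambda_\theta(X+Y)+\Lambda_\theta(X+Z).\tag{3.5}$$

*Proof.* Let $T$ satisfy (2.2) and let $N$ be an independent standard normal variable. Conditioning on $N$ gives $\Lambda_\theta(T+\sqrt tN)\le\Lambda_\theta(T)+\theta^2t/2$. Weak convergence and right continuity give $\liminf_{t\to0}\Lambda_\theta(T+\sqrt tN)\ge\Lambda_\theta(T)$. Hence we may replace $F$ by $F_t$.

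Put $k(w)=e^{-\theta w}F(w)$ and, for $T\in\{Y,Z,Y+Z\}$,
$$k_T(w):=e^{-\theta w}\,\mathbb P(X+T\le w)=\mathbb E\big[e^{-\theta T}k(w-T)\big].$$
These functions are positive and smooth. They tend to zero at $+\infty$, and also at $-\infty$ by (2.3) with $2\theta$ in place of $\theta$. So they attain their maxima.

Adding constants to $X,Y,Z$ changes both sides of (3.5) equally. We may thus assume that $k$, $k_Y$ and $k_Z$ are all maximal at $0$. Then $k'(0)=k_Y'(0)=0$, and $c:=-k''(0)>0$ by Lemma 3.1.

The function $k$ satisfies (3.1), since the exponential factor only rescales rows and columns. Take
$$(a_1,a_2,a_3)=(0,h,-y),\qquad(b_1,b_2,b_3)=(0,h,z),$$
where $y,z\ne0$ and $h>0$ is small. Each triple is an even permutation of an increasing one, so $\det[k(a_r-b_s)]\ge0$. Subtract the first row from the second and the first column from the second. Dividing by $h^2$ and letting $h\to0$ gives
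$$\det\begin{pmatrix}k(0)&0&k(-z)\\0&c&k'(-z)\\k(-y)&-k'(-y)&k(-y-z)\end{pmatrix}\ge0.$$
That is,
$$c\,\big[k(0)k(-y-z)-k(-y)k(-z)\big]+k(0)k'(-y)k'(-z)\ge0.$$
By continuity this holds for all $y,z$. Multiply by $e^{-\theta(y+z)}$, substitute $Y$ and $Z$, and take expectations. The integrands are bounded because $F$ and $F'$ are. We obtain
$$c\,\big[k(0)k_{Y+Z}(0)-k_Y(0)k_Z(0)\big]+k(0)k_Y'(0)k_Z'(0)\ge0.$$
The last term is zero. Therefore $\max k\cdot\max k_{Y+Z}\ge\max k_Y\cdot\max k_Z$, which is (3.5). □

We can now prove the main theorem. Let
$$\mathcal H:=\{(x,W,u)\in\{0,1\}^n\times\mathbb R^m\times\mathbb R\mid u\le\ln P(x,W)\}.$$

**Theorem 3.1.** *Suppose that the $\xi_{ij}$ are independent, satisfy (2.2), and have $PF_3$ distribution functions. Then $e^L$ is the smallest extension of $P$ that is logconcave on $[0,1]^n\times\mathbb R^m$, and*
$$\operatorname{conv}\mathcal H=\{(x,W,u)\mid x\in[0,1]^n,\ u\le L(x,W)\}.\tag{3.6}$$
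*This set is described by $0\le x\le1$ and the linear inequalities*
$$u\le\sum_{i=1}^m\Big[\theta_iW_i+\sum_{k=1}^n\big(\Lambda_{i,\theta_i}(S_k)-\Lambda_{i,\theta_i}(S_{k-1})\big)x_{j_k}\Big],\tag{3.7}$$
*taken over all $\theta_1,\dots,\theta_m>0$ and all orderings $j_1,\dots,j_n$, where $S_k=\{j_1,\dots,j_k\}$.*

*Proof.* By Lemma 3.2 every $F_{i,S}$ is $PF_3$, and hence logconcave. Apply Lemma 3.3 with
$$X=\xi_i(S\cap T),\qquad Y=\xi_i(S\setminus T),\qquad Z=\xi_i(T\setminus S).$$
It shows that $\Lambda_{i,\theta}$ is supermodular. By Lemma 2.1, $e^L$ is a logconcave extension of $P$. The right side of (3.6) is thus convex and contains $\mathcal H$.

Conversely, let $u\le L(x,W)$. As in [3, 13], we use the fact that the sets $S_k$ and the weights $\alpha_k$ are the same for all rows. Choose maximizers $w_{ik}$ in (2.5) for each row, and put
$$W^k=(w_{1k},\dots,w_{mk}),\qquad u_k=\ln P(S_k,W^k)-\big(L(x,W)-u\big).$$
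Then $(S_k,W^k,u_k)\in\mathcal H$ and $(x,W,u)=\sum_k\alpha_k(S_k,W^k,u_k)$. This proves (3.6).

If $\Psi$ is any logconcave extension on $[0,1]^n\times\mathbb R^m$, the hypograph of $\ln\Psi$ is convex and contains $\mathcal H$. Hence $\Psi\ge e^L$. Finally, (3.7) follows from (2.4) and the formula for the minimum over orderings in Section 2.2. □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the relaxed feasible set*
$$\mathcal S:=\{x\in[0,1]^n\mid L(x,W)\ge\ln q\}\tag{3.8}$$
*gives an exact convex formulation of (2.1) for all capacities and all $q\in(0,1)$.*

The hull in (3.6) treats the capacities and the level as variables. Its section (3.8) is in general larger than the convex hull of the feasible selections. For deterministic sizes it is the usual linear relaxation. Likewise, the functions of [22] need only be logconcave in $x$, so they can be smaller than $e^L$ in the cases where they apply.

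The following converse shows that no further distribution can be admitted in Theorem 3.1.

**Theorem 3.2.** *Let $X$ satisfy (2.2) and have distribution function $F$. Consider one row with four independent sizes: $X$, and normal sizes with mean $1$ and variances $t,h,h$. If $e^L$ is a logconcave extension of $P$ on $[0,1]^4\times\mathbb R$ for all $t,h>0$, then $F$ is $PF_3$.*

*Proof.* Selecting $X$ alone shows that $F$ is logconcave. By Lemma 3.1, so are the distribution functions of all subset sums. Put
$$\ell(t,w)=\ln F_t(w),\qquad\lambda_\theta(t)=\sup_w\,[\ell(t,w)-\theta w].$$
By Lemma 2.1 we have $\lambda_\theta(t+2h)+\lambda_\theta(t)\ge2\lambda_\theta(t+h)$, as the contributions of the means cancel.

Fix $(t,w)$ and take $\theta=\ell_w(t,w)>0$. Since $\ell_{ww}<0$, the point $w$ is the unique maximizer. By the implicit function theorem $\lambda_\theta$ is smooth near $t$, and
$$0\le\lambda_\theta''(t)=\ell_{tt}-\ell_{tw}^2/\ell_{ww}.$$
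Write $G=F_t$. The heat equation $\partial_tF_t=F_t''/2$ gives
$$\det[G^{(r+s)}]_{r,s=0}^2=4G^3(\ell_{ww}\ell_{tt}-\ell_{tw}^2)\le0.$$
Thus for $K(a,b)=G(a-b)$, the matrix $[\partial_a^r\partial_b^sK]_{r,s=0}^2$ has a nonnegative determinant. Its leading minors of orders one and two are $G$ and $-G^2\ell_{ww}$, and both are positive.

We finish with the standard Wronskian argument (see [10]). Suppose that smooth functions $u_1,u_2,u_3$ on $\mathbb R$ satisfy
$$u_1>0,\qquad \operatorname{Wr}(u_1,u_2)>0,\qquad \operatorname{Wr}(u_1,u_2,u_3)\ge0.$$
Then $u_2/u_1$ is strictly increasing and $u_3/u_1$ is a convex function of it. So at increasing points $c_s$, the determinant $\det[u_r(c_s)]$ is positive in order two and nonnegative in order three.

Apply this first to $u_r(b)=\partial_a^{r-1}K(a,b)$ at $b_1<b_2<b_3$. The conclusion says that the functions $K(\cdot,b_s)$ satisfy the same three hypotheses. A second application gives (3.1) for $F_t$. Now let $t\to0$. □

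### 3.2 Convex hull result for the normal and gamma distributions.

**Theorem 3.3.** *Every normal distribution function is $PF_3$. A gamma distribution function with shape $p$ is $PF_3$ if and only if $p\ge1$.*

*Proof.* A normal distribution function has the form $F_t$, where $F$ is the distribution function of a constant. So it is $PF_3$.

For a gamma distribution function $G$ we may take the scale to be $1$. Suppose first that $1<p\le2$. In the notation of (3.3),
$$\det\big(\mathbf G(z_1),\mathbf G(z_2),\mathbf G(z_3)\big)=\int_{z_1}^{z_2}\!\int_{z_2}^{z_3}D_G(z_1,y,y')\,dy'\,dy.$$
It is thus enough to show $D_G\ge0$ for $z_1\le z_2<z_3$.

Let $\tilde D$ be the determinant (3.3) formed from the function $z_+^p/p$ in place of $G$. Since $G'(z)=e^{-z}z_+^{p-1}/\Gamma(p)$, integration by parts gives
$$D_G(z_1,z_2,z_3)=C\Big[e^{-z_1}\tilde D(z_1,z_2,z_3)+\int_{-\infty}^{z_1}e^{-z}\tilde D(z,z_2,z_3)\,dz\Big],$$
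where $C=e^{b_1+b_2+b_3-z_2-z_3}/\Gamma(p)^3$. It remains to prove $\tilde D\ge0$.

The determinant $p\tilde D$ has rows
$$\big((z_1-b_s)_+^p,\ (z_2-b_s)_+^{p-1},\ (z_3-b_s)_+^{p-1}\big),\qquad s=1,2,3.$$
It vanishes if $b_3\ge z_3$. Otherwise put
$$u_s=\frac{(z_2-b_s)_+}{z_3-b_s},\qquad u_0=\frac{z_2-z_1}{z_3-z_1},\qquad\psi(u)=\frac{(z_3-z_1)^p}{(z_3-z_2)^{p-1}}\cdot\frac{(u-u_0)_+^p}{1-u}.$$
Then $0\le u_3\le u_2\le u_1<1$. Dividing row $s$ by its last entry turns it into $(\psi(u_s),u_s^{p-1},1)$.

The function $\psi$ is convex and nondecreasing on $[0,1)$, being a product of nonnegative functions with these properties. Since $1/(p-1)\ge1$, the function $r\mapsto\psi(r^{1/(p-1)})$ is convex. Reversing the order of both the rows and the columns, we conclude that $\tilde D\ge0$.

The case $p=1$ follows by a weak limit. Every $p>2$ is a sum of numbers in $[1,2]$, so Lemma 3.2 covers the remaining shapes.

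Conversely, let $G$ be $PF_3$ and let $b>0$. As in the proof of Lemma 3.2, $G(z-b)$ is a convex function of $G(z)$ for $z>b$. Its slope is $e^b(1-b/z)^{p-1}$, which is nondecreasing in $z$ only if $p\ge1$. □

**Corollary 3.2.** *Suppose that the sizes are independent and that each is constant, normal, or gamma with shape at least one. Then (3.6) holds, and (3.8) is an exact convex formulation of (2.1) for every $q\in(0,1)$. The means, variances and scales are arbitrary, and the three types may be mixed within a row.*

### 3.3 Convexity result for logconcave distribution functions.

Let $\eta_1,\dots,\eta_r$ be independent factors that satisfy (2.2) and have logconcave distribution functions $G_1,\dots,G_r$. Constants and all gamma, normal, uniform, Weibull, lognormal and Pareto variables qualify (see [2]). Let
$$\tau_{ij}=\sum_{l=1}^ra_{ijl}\,\eta_l,\qquad a_{ijl}\ge0.$$
For $z<0$ and $0<x\le1$ define
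$$Q_l(z):=\min\{y\mid G_l(y)\ge e^z\},\qquad h_l(x,z):=xQ_l(z/x),\qquad h_l(0,z):=0.$$
Let $Z_1,\dots,Z_r$ be independent, each with density $e^z$ on $(-\infty,0)$.

**Theorem 3.4.** *Let $g_1,\dots,g_m:\mathbb R\to[0,1]$ be nonincreasing and logconcave. For factors as above, the function*
$$\Psi(x):=\mathbb E\prod_{i=1}^mg_i\Big(\sum_{j,l}a_{ijl}\,h_l(x_j,Z_l)\Big)$$
*is logconcave on $[0,1]^n$. At the 0-1 points it equals $\mathbb E\prod_ig_i(\sum_j\tau_{ij}x_j)$.*

*Proof.* We have $Q_l(z)\le y$ if and only if $z\le\ln G_l(y)$. Hence $Q_l(Z_l)$ has the law of $\eta_l$, which proves the second assertion.

The same equivalence shows that $Q_l$ has a convex epigraph. Its perspective $h_l$ is therefore convex for $x>0$. Since $z\le\ln G_l(Q_l(z))\le\Lambda_\theta(\eta_l)+\theta Q_l(z)$ and $Q_l$ is nondecreasing,
$$\frac{z-x\Lambda_\theta(\eta_l)}{\theta}\le h_l(x,z)\le xQ_l(z)\quad\text{for all }\theta>0.$$
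Letting $x\to0$ and then $\theta\to\infty$ gives $h_l(x,z)\to0$. So $h_l$ is convex on $[0,1]\times(-\infty,0)$.

It follows that $e^{z_1+\dots+z_r}\prod_ig_i(\sum_{j,l}a_{ijl}h_l(x_j,z_l))$ is logconcave on $[0,1]^n\times(-\infty,0)^r$. Marginals of logconcave functions are logconcave (Prékopa [16]), so $\Psi$ is logconcave. □

**Corollary 3.3.** *If $\xi_{ij}=\tau_{ij}$, then taking $g_i$ to be the indicator of $(-\infty,W_i]$ gives an exact convex formulation of (2.1) for every $q\in(0,1)$.*

For independent sizes, this construction replaces the distribution function $G(y)$ of a size of item $j$ by $G(y/x_j)^{x_j}$. Shared factors give dependent sizes. Examples are the multivariate gamma laws of Prékopa & Szántai [18] and normal laws with covariance $AA^T$, where $A$ has nonnegative entries.

The four formulations of [22] are the special case of Theorem 3.4 in which the $\tau_{ij}$ are constants and the $g_i$ are the one-variable functions proved logconcave there. These functions are extended by $1$ to the left and, in the normal case, by $0$ to the right of their interval of logconcavity.

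### 3.4 Convexity result for the Poisson and binomial distributions.

Consider one row of independent nonnegative integer sizes with probabilities $p_j(l)=\mathbb P(\xi_{ij}=l)$. We assume that

$(*)$ $p_j(0)>0$, and the sequence $l!\,p_j(l)$ is logconcave with no internal zeros.

Poisson laws satisfy $(*)$. So does $B(n_j,\pi_j)$ for $0<\pi_j<1$, because the successive ratios $(n_j-l)\pi_j/(1-\pi_j)$ decrease in $l$. With $c=\lfloor W_i\rfloor$, $|y|=\sum_jy_j$ and $0^0=1$, define
$$R(x):=\sum_{y\in\mathbb Z_+^n,\ |y|\le c}\ \prod_jp_j(y_j)\,x_j^{y_j},\qquad\Psi_i(x):=R(x)\prod_jp_j(0)^{x_j-1}.$$
For Poisson sizes, $\Psi_i$ is exactly the function used in [22].

**Theorem 3.5.** *Under $(*)$, the function $\Psi_i$ is logconcave on $[0,1]^n$, and $\Psi_i(S)=F_{i,S}(W_i)$ for every set $S$.*

*Proof.* The weights $p_j(0)^{x_j-1}p_j(l)x_j^l$ form the point mass at zero when $x_j=0$, and the law of $\xi_{ij}$ when $x_j=1$. This proves the second assertion. For the first, it is enough to show that $R$ is logconcave.

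Let $\gamma$ be a function from $\{\beta\in\mathbb Z_+^{n+1}:|\beta|=d\}$ to $[-\infty,\infty)$. It is *M-concave* if, whenever $\gamma(\beta)$ and $\gamma(\beta')$ are finite and $\beta_a>\beta'_a$, there is an index $b$ with $\beta_b<\beta'_b$ and
$$\gamma(\beta)+\gamma(\beta')\le\gamma(\beta-e_a+e_b)+\gamma(\beta'+e_a-e_b).$$
For such $\gamma$, the polynomial $\sum_\beta e^{\gamma(\beta)}x^\beta/\beta!$ is logconcave on the positive orthant [5, Corollary 3.16 and Theorem 2.30]. A sum of concave functions of the separate coordinates is M-concave, since any $b$ with $\beta_b<\beta_b'$ will do.

For $d>c$, take $\gamma(\beta)=\sum_{j\ge1}\ln(\beta_j!\,p_j(\beta_j))$ if $\beta_0\ge d-c$, and $\gamma(\beta)=-\infty$ otherwise. It follows that
$$f_d(x_0,x)=\sum_{|y|\le c}\frac{x_0^{d-|y|}}{(d-|y|)!}\prod_jp_j(y_j)\,x_j^{y_j}$$
is logconcave. As $d\to\infty$, we have $d!\,d^{-d}f_d(d,x)\to R(x)$. So $R$ is logconcave for $x>0$, and by continuity on the whole cube. □

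**Corollary 3.4.** *For independent sizes satisfying $(*)$, the product $\prod_i\Psi_i$ gives an exact convex formulation of (2.1) for every $q\in(0,1)$. In particular, a row may mix Poisson sizes with binomial sizes whose success probabilities are different numbers in $(0,1)$.*

When the rows are independent, the extensions in Sections 3.1–3.4 and those of [22] may be chosen row by row and multiplied.

## 4 Examples and the integrality gap.

First we show why the interpolation of [22] has to be changed. Take one row with independent sizes $\mathcal N(8,1)$ and $\mathcal N(4,9)$. Let $W=10$ and $q=\Phi(2)$, where $\Phi$ is the standard normal distribution function. Each item alone is feasible. Interpolating means and variances linearly gives the value $\Phi(4/\sqrt5)<q$ at $x=(\tfrac12,\tfrac12)$, so that relaxed set is not convex. Formula (2.5) gives $e^L=\Phi(8/\sqrt{10})^{1/2}>q$ at the same point.

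Next take two independent exponential sizes with means $1$ and $1/2$. With $s=e^{-w}$ and $w\ge0$, the distribution functions for $\{1\}$, $\{2\}$ and $\{1,2\}$ are $1-s$, $1-s^2$ and $(1-s)^2$. For $\theta=1$, the corresponding values of $e^{\Lambda_\theta}$ are $1/4$, $2/(3\sqrt3)$ and $4/27$. The inequalities (3.7) with $u=\ln q$ read
$$x_1\ln4+x_2\ln\frac{27}{16}\le W-\ln q,\qquad(x_1+x_2)\ln\frac{3\sqrt3}{2}\le W-\ln q.$$
Both are tight at the feasible point $x=(1,1)$, $W=\ln3$, $q=4/9$.

Finally we bound the gap of (3.8). Let $\mathrm{OPT}$ be the optimal value of (2.1), and let $\mathrm{REL}$ be the maximum of $\sum_jv_jx_j$ over (3.8).

**Proposition 4.1.** *Let the sizes be as in Corollary 3.2, with means $\mu_{ij}>0$ and variances $\sigma_{ij}^2\le\delta W_i\mu_{ij}$ for some $\delta>0$. Let $q\ge1/2$, and put $\kappa=\ln(m/(1-q))$ and $\varepsilon=\sqrt{2\delta\kappa}$. Then*
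$$(1-2\varepsilon)\,\mathrm{REL}-m\max_jv_j\le\mathrm{OPT}\le\mathrm{REL}.$$

*Proof.* Only the left inequality needs proof, and we may assume $\varepsilon<1/2$. Let $x$ attain $\mathrm{REL}$, fix a row $i$, and write $\sum_j\mu_{ij}x_j=rW_i$. Each size satisfies $\ln\mathbb Ee^{-\theta\xi_{ij}}\le-\theta\mu_{ij}+\theta^2\sigma_{ij}^2/2$. If $r>1$, then (2.3) and (2.4) give
$$-\kappa\le\ln q\le L_i(x,W_i)\le-\frac{(r-1)^2}{2\delta r}.$$
Hence $r\le1/(1-\varepsilon)$ in all cases.

Put $\beta=1-\varepsilon-\varepsilon^2/2$. Since $(1-2\varepsilon)/(1-\varepsilon)\le\beta$, the point $(1-2\varepsilon)x$ lies in the polytope
$$\Big\{y\in[0,1]^n\ \Big|\ \sum_j\mu_{ij}y_j\le\beta W_i\ \text{ for } i=1,\dots,m\Big\}.$$
An optimal vertex of this polytope has at most $m$ fractional coordinates. Rounding them down gives a set $S$ of value at least $(1-2\varepsilon)\mathrm{REL}-m\max_jv_j$.

It remains to check that $S$ is feasible. The variable $T=\xi_i(S)-\mathbb E\xi_i(S)$ has variance at most $V=\delta W_i^2$, and every gamma scale in row $i$ is at most $c=\delta W_i$. Therefore
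$$\ln\mathbb Ee^{tT}\le\frac{Vt^2}{2(1-ct)}\quad\text{for }0<t<1/c.$$
This implies $\mathbb P(T>\sqrt{2V\kappa}+c\kappa)\le e^{-\kappa}$ [4, Section 2.4]. Since $\sqrt{2V\kappa}+c\kappa=(1-\beta)W_i$, each capacity is exceeded with probability at most $(1-q)/m$. So $S$ is feasible. □

## References

[1] A. Atamtürk and V. Narayanan, *Polymatroids and mean-risk minimization in discrete optimization*, Operations Research Letters **36** (2008), 618–622.

[2] M. Bagnoli and T. Bergstrom, *Log-concave probability and its applications*, Economic Theory **26** (2005), 445–469.

[3] F. Baumann, S. Berckey, and C. Buchheim, *Exact algorithms for combinatorial optimization problems with submodular objective functions*, Facets of Combinatorial Optimization, Springer, 2013, pp. 271–294.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration inequalities*, Oxford University Press, 2013.

[5] P. Brändén and J. Huh, *Lorentzian polynomials*, Annals of Mathematics **192** (2020), 821–891.

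[6] J. D. Esary, A. W. Marshall, and F. Proschan, *Shock models and wear processes*, The Annals of Probability **1** (1973), 627–649.

[7] B. Fortz and M. Poss, *Easy distributions for combinatorial optimization problems with probabilistic constraints*, Operations Research Letters **38** (2010), 545–549.

[8] A. Frangioni and C. Gentile, *Perspective cuts for a class of convex 0–1 mixed integer programs*, Mathematical Programming **106** (2006), 225–236.

[9] R. Henrion and C. Strugarek, *Convexity of chance constraints with independent random variables*, Computational Optimization and Applications **41** (2008), 263–276.

[10] S. Karlin, *Total positivity*, vol. I, Stanford University Press, 1968.

[11] S. Kataoka, *A stochastic programming model*, Econometrica **31** (1963), 181–196.

[12] H. Kellerer, U. Pferschy, and D. Pisinger, *Knapsack problems*, Springer, 2004.

[13] F. Kılınç-Karzan, S. Küçükyavuz, D. Lee, and S. Shafieezadeh-Abadeh, *Conic mixed-binary sets: Convex hull characterizations and applications*, arXiv:2012.14698.

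[14] L. Lovász, *Submodular functions and convexity*, Mathematical Programming: The State of the Art, Springer, 1983, pp. 235–257.

[15] M. Madiman, *On the entropy of sums*, Proceedings of the IEEE Information Theory Workshop, 2008, pp. 303–307.

[16] A. Prékopa, *On logarithmic concave measures and functions*, Acta Scientiarum Mathematicarum (Szeged) **34** (1973), 335–343.

[17] A. Prékopa, *Programming under probabilistic constraints with a random technology matrix*, Mathematische Operationsforschung und Statistik **5** (1974), 109–116.

[18] A. Prékopa and T. Szántai, *A new multivariate gamma distribution and its fitting to empirical streamflow data*, Water Resources Research **14** (1978), 19–24.

[19] R. T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.

[20] C. Sangüesa, F. G. Badía, and J. H. Cha, *Preservation of ageing classes in deterioration models with independent increments*, Journal of Inequalities and Applications (2014), article 200.

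[21] C. van de Panne and W. Popp, *Minimum-cost cattle feed under probabilistic protein constraints*, Management Science **9** (1963), 405–430.

[22] K. Yoda and A. Prékopa, *Convexity and solutions of stochastic multidimensional knapsack problems with probabilistic constraints*, RUTCOR Research Report 30-2012, Rutgers University, 2012.

[23] H. Zhang and A. Lisser, *Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables*, arXiv:2503.24153.
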